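# A Sharp Bound for Identity Disclosure under Inverse Frequency Post Randomization, Given the Whole Released Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghatak and Roy (2018) showed that inverse frequency post randomization can bring the probability of a correct match below any prescribed level. They protect a category of frequency $T$ with a parameter $0<\theta<T$ and a block of at least $T/(T-\theta)$ categories, none rarer than the target's. Their probability is conditional on the released frequency of the target's category. We ask what it becomes given the whole released table, and we find its exact supremum over all such blocks and all released tables. The supremum always exceeds their bound. For $\theta\le 1$ it equals $1/T$, the risk of the unperturbed data. For $\theta>1$ it is smaller than $1/T$, and this gives a corrected choice of $\theta$ for every level when $T\ge2$. For a sample unique, a nominal level $\xi\to0$ corresponds to a worst-case risk asymptotic to $\frac12\sqrt{\pi\xi}$, even with the best permitted block size.

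## 1 Introduction

An agency that publishes individual records has to allow for readers who already know something about a respondent. A reader who knows that his neighbour is the only midwife in a survey can find her record from the column "occupation". The agency may therefore change some occupations at random, so that a single midwife in the released file could be someone else. But the reader can count the other occupations too. If none of those counts has changed, he has more reason to believe that the midwife's record was left alone.

The post randomization method (PRAM) [3] changes the category of each unit independently, from $c_i$ to $c_j$ with probability $p_{ij}$. Nayak, Zhang and You [7] introduced inverse frequency post randomization (IFPR), which divides the categories into blocks. In a block $c_1,\dots,c_k$ with frequencies $\mathbf t=(t_1,\dots,t_k)$ it uses

$$p_{ii}=1-\frac{\theta}{t_i},\qquad p_{ij}=\frac{\theta}{(k-1)t_i}\quad(j\ne i).$$

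The released frequencies $\mathbf S=(S_1,\dots,S_k)$ then have mean $\mathbf t$.

Suppose the target $B$ has category $c_1$, and write $T=t_1$. The intruder picks at random one of the records released as $c_1$. Let CM be the event of a correct match. With $\theta<1$, the method of [7] guarantees $P[\mathrm{CM}\mid S_1=a]\le\xi$ for all $a$, for any given $\xi>1/3$. Ghatak and Roy [2] allowed $0<\theta<T$ and worked with blocks satisfying

$$t_i\ge T\ \text{ for all } i,\qquad k\ge \frac{T}{T-\theta}.\tag{1}$$

We call such blocks *admissible*. Their bound for these blocks is

$$P[\mathrm{CM}\mid S_1=a]\le\psi(T,\theta)=\frac{T-\theta}{T(T-\theta)+\theta^2},\tag{2}$$

which can be made arbitrarily small. Zhai and Nayak [12] later reached levels $\xi\le1/3$ by another post randomization method. Shlomo and Skinner [8] studied related risk measures for survey samples.

The bound (2) holds for every value of $S_1$, but it averages over $S_2,\dots,S_k$, which are also published. We ask what replaces it when the whole table is given.

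Risks based on an entire release have been studied in other settings. Ikarashi et al. [4] bound the posterior probability of a link for a general PRAM matrix. Their bound depends on the smallest cross ratio of the matrix, and it becomes uninformative for an IFPR block with several equally large categories. Su, Cheng and Wang [9] bound the success of an optimal attack on shuffled reports, averaged over the output. As far as we know, the worst case for IFPR has not been determined.

We show that the sharp bound over admissible blocks is obtained by replacing $\theta^2$ in (2) with an explicit smaller number $W(T,\theta)$. This number vanishes exactly when $\theta\le1$. Thus the values $\theta>1$, which Ghatak and Roy added in order to reach lower levels, are the only ones that give protection uniformly over admissible blocks and released tables.

## 2 Our Approach

We keep the intruder of [2, 7] and change only the conditioning. All probabilities are computed with the original data fixed. Different blocks are perturbed independently, so only the block of $B$ matters. For a table $\mathbf s$ with $s_1\ge1$ and the same total as $\mathbf t$, put

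$$R(\mathbf s,\mathbf t)=P[\mathrm{CM}\mid \mathbf S=\mathbf s].$$

We first write $R$ as a ratio of permanents. Alexandrov's inequality then shows that some worst table has $s_1=1$. For such a table, $R$ is determined by the mean of a density of the form $e^{-x}p(x)$, where $p$ is essentially a product of Laguerre polynomials. This is a weighted form of the integral representation used by Even and Gillis [1] to count derangements.

An inequality between the mean and the mode of this density reduces the problem to a fixed point equation, with no error term in the block size. Finally, a differential inequality shows that two kinds of category suffice to approach the worst case. Those of the first kind are as rare as $c_1$ and lose units. Those of the second kind are very large and gain units.

## 3 Model, Assumptions and Results

Throughout, $T$ is a positive integer, $0<\theta<T$, and the block is admissible. Write

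$$n=\sum_i t_i,\qquad K=k-1,\qquad \lambda_i=\frac{K(t_i-\theta)}{\theta},\qquad \mu_i=\lambda_i-1 .$$

Condition (1) gives $\mu_i\ge0$.

Take $n$ slots, of which $s_j$ are labelled $c_j$. Let $A_{ur}=\lambda_i$ if unit $u$ and slot $r$ both have category $c_i$, and let $A_{ur}=1$ if their categories differ. Choose a bijection $\tau$ from units to slots with probability proportional to $\prod_uA_{u\tau(u)}$.

The rows of $A$ are rescaled transition probabilities, and each outcome with table $\mathbf s$ corresponds to $\prod_j s_j!$ bijections. Hence

$$R(\mathbf s,\mathbf t)=P[\tau(B)=r]\quad\text{for any slot } r \text{ labelled } c_1.\tag{3}$$

Our first result is the analogue of Theorem 3.1 of [2] for the whole table. All theorems are proved in the Appendix.

**Theorem 3.1.** *For an admissible block, the maximum of $R(\mathbf s,\mathbf t)$ over $\mathbf s$ is attained at a table with $s_1=1$.*

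Suppose then that $s_1=1$. Let $r$ be the slot labelled $c_1$, and let $A'$ be $A$ with row $B$ and column $r$ deleted. Expand each factor $\lambda_i$ as $1+\mu_i$. In other words, a unit sent to its own category $c_i$ is either *marked*, with weight $\mu_i$, or unmarked, with weight 1.

Let $N_m$ be the total weight of all sets of $m$ disjoint marked unit–slot pairs in $c_2,\dots,c_k$. The remaining units can be assigned freely, so

$$\operatorname{per}A'=\sum_mN_m(n-1-m)!,\qquad \operatorname{per}A=T\mu_1\operatorname{per}A'+\sum_mN_m(n-m)!.$$

The two terms of $\operatorname{per}A$ correspond to the occupant of $r$ being marked or unmarked.

Let $J=n-T-m$ be the number of unmarked units of $c_2,\dots,c_k$ in a marked bijection for $A'$, chosen with probability proportional to its weight. Since $R=\lambda_1\operatorname{per}A'/\operatorname{per}A$, we obtain

$$\frac1{R(\mathbf s,\mathbf t)}=T+\frac{\theta}{T-\theta}\,\frac{EJ}{K}.\tag{4}$$

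Moreover $\sum_mN_mx^{n-T-m}=\prod_{i=2}^kq_i(x)$, where

$$q_i(x)=\sum_m\binom{t_i}{m}\binom{s_i}{m}m!\,\mu_i^m x^{t_i-m}.$$

Using $j!=\int_0^\infty x^je^{-x}dx$, we get

$$EJ=EU-T,\quad\text{where } U \text{ has density proportional to } e^{-x}x^{T-1}\prod_{i=2}^kq_i(x),\quad x>0.\tag{5}$$

To state the bounds, let $t\ge T$ be an integer or $\infty$, let $d\ge-t$ be an integer, and put $d^-=\max(0,-d)$. Define

$$F_{t,d}(w)=\sum_{j=d^-}^{t}\frac{t(t-1)\cdots(t-j+1)}{(t-\theta)^j}\,\frac{w^j}{j!\,(j+d)!},\qquad g_{t,d}(w)=\frac{wF_{t,d}'(w)}{F_{t,d}(w)},$$

with $g_{t,d}(0)=d^-$. For $t=\infty$ the first fraction in the sum is read as 1. In that case we write

$$b_d(w)=g_{\infty,d}(w)=\sqrt w\,\frac{I_{d+1}(2\sqrt w)}{I_d(2\sqrt w)},$$

where $I_d$ is the modified Bessel function. The function $g_{t,d}$ describes a category of frequency $t$ that is released with frequency $t+d$.

**Theorem 3.2.** *Fix an admissible block and $w\ge0$. Suppose that*

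$$\frac1K\sum_{i=2}^kg_{t_i,d_i}(w)\ge\frac w\theta$$

*for all integers $d_i\ge-t_i$ with $\sum_{i=2}^k d_i=0$. Then, for every $\mathbf s$,*

$$R(\mathbf s,\mathbf t)\le\frac{T-\theta}{T(T-\theta)+w}.$$

We now find the best $w$ that works for all admissible blocks. For integers $1\le\ell\le T$ and $d\ge0$, let $w_{\ell,d}$ be the largest nonnegative solution of

$$H_{\ell,d}(w):=\frac{d\,g_{T,-\ell}(w)+\ell\, b_d(w)}{d+\ell}=\frac w\theta .\tag{6}$$

This equation has at most one positive solution, as shown in the Appendix. Put

$$W(T,\theta)=\min\{w_{\ell,d}:\ 1\le\ell\le T,\ 0\le d\le4T\}.$$

**Theorem 3.3.** *For every $T\ge1$ and $0<\theta<T$, the supremum of $R(\mathbf s,\mathbf t)$ over all admissible blocks, of all sizes, and over all released tables is*

$$\Psi(T,\theta)=\frac{T-\theta}{T(T-\theta)+W(T,\theta)}.$$

The case $d=0$ of (6) gives $w_{\ell,0}=\theta^2M^2$, where $M\in[0,1)$ is the largest solution of

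$$M=\frac{I_1(2\theta M)}{I_0(2\theta M)}.$$

This is the classical equation for the magnetization of the mean-field XY model (see [5]). Its critical point, in this normalization, is $\theta=1$.

**Theorem 3.4.**

*(i) If $\theta\le1$, then $W=0$ and $\Psi(T,\theta)=1/T$.*

*(ii) If $1<\theta<T$, then*

$$\frac{(\theta-1)(3\theta+1)}4\le W\le\min\left\{\theta^2M^2,\ \frac{\theta(2T+\theta)}4\right\}.$$

*(iii) If $\theta M^2\le4(T-\theta)(1-M^2)$, then $W=\theta^2M^2$.*

In particular $W<\theta^2$, so $\Psi>\psi$ for all $T$ and $\theta$.

For $T\ge2$ the loss is a bounded factor at small levels. Fix $T$, choose $\theta$ from $\psi(T,\theta)=\xi$, and let $\xi\to0$, so that $\theta\to T$. By (ii), every limit point of $\Psi/\xi$ lies between $4/3$ and $4T^2/((T-1)(3T+1))$.

Part (ii) also gives a correction. For $T\ge2$ and $0<\xi<1/T$, choose $\theta\in(1,T)$ from the quadratic equation

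$$(\theta-1)(3\theta+1)=4(\xi^{-1}-T)(T-\theta).\tag{7}$$

Then $R(\mathbf s,\mathbf t)\le\xi$ for every admissible block and every released table.

A sample unique has $T=1$ and hence $\theta<1$. Here the loss is an unbounded factor, whichever admissible block size is used.

**Theorem 3.5.** *Let $T=1$, let $\theta$ solve $\psi(1,\theta)=\xi$, and put $k_0=\lceil1/(1-\theta)\rceil$. For $k\ge k_0$, let $R_k^\star$ be the supremum of $R(\mathbf s,\mathbf t)$ over admissible blocks of size $k$ and all released tables. Then $R_k^\star\to1$ as $k\to\infty$ with $\xi$ fixed, and*

$$\inf_{k\ge k_0}R_k^\star\ \sim\ R_{k_0}^\star\ \sim\ \tfrac12\sqrt{\pi\xi}\qquad(\xi\to0).$$

*The same statements hold if the supremum is restricted to $\mathbf s=\mathbf t$.*

This loss can be avoided by grouping uniques with one another. Suppose the block is admissible, all $t_i=1$, and $\theta>1/2$. The function

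$$g_{1,d}(w)=\frac{w}{w+(1-\theta)(1+d)}$$

is convex in $d\ge-1$. By Jensen's inequality, Theorem 3.2 applies with $w=2\theta-1$ and gives $R\le(1-\theta)/\theta$. So a block of at least $1+1/\xi$ uniques, with $\theta=1/(1+\xi)$, has risk at most $\xi$ for every released table.

Our upper bounds also cover an intruder who picks a record outside $c_1$. For any slot $r$,

$$P[\tau(B)=r]=\frac{Z_B}{\sum_u(A_{ur}/A_{Br})Z_u},$$

where $Z_u$ is the permanent of $A$ without row $u$ and column $r$. The ratios $A_{ur}/A_{Br}$ are at least 1 if $r$ is not labelled $c_1$, and at most 1 if it is. Relabelling $r$ as $c_1$ therefore cannot decrease the probability, and it turns the probability into a value of $R$. Hence, if records are released in random order, the bounds hold for every strategy based on the original and released values of this variable.

## 4 Numerical Results

A small exact example is a block of four uniques with $\theta=1/2$. For $\mathbf s=\mathbf t$ we have $\lambda_1=3$, $\operatorname{per}A'=38$ and $\operatorname{per}A=168$. Thus $R=19/28$, which exceeds $\psi=2/3$.

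The remaining figures are rounded values obtained from truncated power series. No proof depends on them. In Table 1, $\theta$ is chosen from $\psi(T,\theta)=\xi$, as in [2].

**Table 1.** Nominal level $\xi$ and sharp bound $\Psi$ given the whole table.

| $T$ | $\xi$ | $\theta$ | $W$ | $\Psi$ |
|---|---|---|---|---|
| 1 | 0.10 | 0.908 | 0 | 1 |
| 2 | 0.25 | 1.236 | 0.51 | 0.375 |
| 2 | 0.10 | 1.657 | 1.63 | 0.148 |
| 3 | 0.30 | 0.847 | 0 | 0.333 |
| 3 | 0.20 | 1.646 | 1.60 | 0.239 |

The third row has the parameters of the simulation in [2], where $k=6$. Suppose that in such a block the count of $c_1$ falls by one and one other count rises by one. As the other five frequencies grow, (4) and (5) give $R\approx0.125$. The choice $\theta=1.76$, with $k\ge9$, gives $\Psi\approx0.099$ and restores the level $0.1$.

Unfavourable tables need not be very rare in small blocks. Take $T=1$, $\theta=0.8$ and four very large partner categories, so that $\psi\approx0.238$. The event $\mathbf S=\mathbf t$ has probability about $0.027$, and on this event the risk is about $0.405$.

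## 5 Conclusion

Given the whole released table, the sharp security bound for admissible IFPR blocks is $\Psi(T,\theta)$. For $T\ge2$ any level can still be reached by increasing $\theta$, provided enough categories are available to form the block. For a unique, the choice of partner categories matters, and many large partners are a poor choice.

Like (2), our bound is a worst case over outputs and concerns the rarest category of a block. It does not contradict (2), since the extremal tables of a large block have small probability. However, an agency that repeats the randomization until $\mathbf S=\mathbf t$ makes one such table certain. By Theorem 3.5, this already produces the asymptotic worst case for uniques.

We have not treated other transition matrices, or an intruder who uses further variables correlated with the perturbed one.

## Appendix

### Preliminary facts

For finite $t$, $F_{t,d}(w)$ is a constant multiple of $w^{d^-}L_{t-d^-}^{(|d|)}(-w/(t-\theta))$. The zeros of these Laguerre polynomials are positive [10]. For $t=\infty$ we use the product formula for Bessel functions and the reality of their zeros [11, Chapter 15]. In both cases

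$$g_{t,d}(w)=d^-+\sum_l\frac{w}{w+z_l},\qquad z_l>0,\quad\sum_l z_l^{-1}<\infty.\tag{8}$$

Hence $g_{t,d}$ is nondecreasing, and $g_{t,d}(w)/w$ decreases strictly to 0. Also $b_0(w)/w\to1$ as $w\to0$.

It follows that $w_{\ell,d}$ is well defined, and that it is positive except when $d=0$ and $\theta\le1$. Moreover, for $w\ge0$,

$$H_{\ell,d}(w)\ge w/\theta\iff w\le w_{\ell,d}.\tag{9}$$

Put $d_i=s_i-t_i$. If $\mu_i>0$, comparison of coefficients shows that $q_i(x)$ is proportional to $F_{t_i,d_i}(\gamma_i\theta x/K)$, where $\gamma_i=\lambda_i/\mu_i>1$. Therefore

$$\frac{xq_i'(x)}{q_i(x)}=g_{t_i,d_i}\!\left(\frac{\gamma_i\theta x}K\right)\ge g_{t_i,d_i}\!\left(\frac{\theta x}K\right).\tag{10}$$

If $\mu_i=0$, then $q_i=x^{t_i}$. The inequality between the outer terms of (10) still holds, because $g_{t_i,d_i}\le t_i$. In both cases the zeros of $q_i$ are real and nonpositive.

**Lemma A.1.** *Let $p(x)=\prod_l(x+z_l)$ be a polynomial with all $z_l\ge0$, and put $h=p'/p$. Let $U$ have density proportional to $e^{-x}p(x)$ on $(0,\infty)$, and let $x_0>0$.*

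*(a) If $h(x_0)\ge1$, then $EU\ge x_0+1$.*

*(b) If $h(x_0)<1$, then $EU\le x_0+1/(1-h(x_0))$.*

*Proof.* (a) Choose $x_1\ge x_0$ with $h(x_1)=1$. Put $a_l=1/(x_1+z_l)$ and $\beta=\sum a_l^2$. Then $\sum a_l=1$ and $1-\beta x_1=\sum a_l^2z_l\ge0$. By the Cauchy–Schwarz inequality,

$$1\le\sum_l\frac1{x+z_l}\,\sum_la_l^2(x+z_l)=h(x)\,(\beta x+1-\beta x_1).$$

Integration by parts gives $E[h(U)]\le1$ and $E[Uh(U)]=EU-1$. Taking expectations above, we find $1\le\beta(EU-1)+1-\beta x_1$. Hence $EU\ge x_1+1$.

(b) Since $h$ is nonincreasing, the logarithmic derivative of the density is at most $h(x_0)-1$ beyond $x_0$. Given $U>x_0$, the excess $U-x_0$ is therefore stochastically at most an exponential variable of rate $1-h(x_0)$. ∎

Next, put $\epsilon_t=1/(t-\theta)$ and $\epsilon_\infty=0$. Consecutive terms $f_j$ of the series for $F_{t,d}(w)$ satisfy

$$(j+1)(j+1+d)f_{j+1}=w\{1+\epsilon_t(\theta-j)\}f_j.$$

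The distribution proportional to $(f_j)$ has mean $g=g_{t,d}(w)$ and variance $wg'$. Summing over $j$ gives

$$wg'=\Phi_t(w,g),\qquad \Phi_t(w,y):=w+\epsilon_tw(\theta-y)-y(y+d).\tag{11}$$

In particular $b_d(b_d+d)\le w$.

For fixed $d$, call a differentiable function $f$ a *subsolution for $t$* on an interval if $wf'\le\Phi_t(w,f)$ there. A subsolution that is at most $g_{t,d}$ at the left endpoint remains so throughout the interval. Indeed, $\Phi_t(w,y)$ is nonincreasing in $y\ge d^-$, so $(f-g_{t,d})'\le0$ wherever $f>g_{t,d}$.

**Lemma A.2.** *For $t\ge T$, the following hold on $[0,\infty)$.*

*(a) $b_d\ge b_0-d/2$ for every integer $d$.*

*(b) $g_{t,d}\ge\min(\theta,b_d)$ for $d\ge-t$.*

*(c) $g_{t,d}\ge\min(g_{T,d},b_d)$ for $d\ge-T$.*

*Proof.* (a) The function $f=b_0-d/2$ has $f(0)\le d^-$ and $wf'=w-b_0^2\le w-f(f+d)$. So it is a subsolution for $\infty$.

(b) On the initial interval where $b_d\le\theta$, the function $b_d$ is a subsolution for $t$, so $g_{t,d}\ge b_d$. After this interval, $g_{t,d}\ge\theta$ by monotonicity. If the interval is empty, then $g_{t,d}\ge d^->\theta$.

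(c) Write $G=g_{T,d}$. Let $w_c=\inf\{w:G(w)<b_d(w)\}$, which may be infinite. Put $\alpha=\epsilon_t/\epsilon_T\in[0,1]$ and $f=\alpha G+(1-\alpha)b_d$. On $[0,w_c]$ we have $G\ge f\ge b_d$. By convexity of $y(y+d)$,

$$wf'=w+\epsilon_tw(\theta-G)-\alpha G(G+d)-(1-\alpha)b_d(b_d+d)\le\Phi_t(w,f).$$

Thus $g_{t,d}\ge f\ge b_d$ on $[0,w_c]$.

Suppose $w_c<\infty$. By (b), $G\ge\theta$ wherever $G<b_d$. By monotonicity and continuity, $G\ge\theta$ on $[w_c,\infty)$. On this interval $\Phi_T(w,G)\le\Phi_t(w,G)$, so $G$ is a subsolution for $t$. Since $G(w_c)=b_d(w_c)\le g_{t,d}(w_c)$, we get $g_{t,d}\ge G$ on $[w_c,\infty)$. ∎

### Proof of Theorem 3.1

Let $s_1\ge2$, and choose two slots $r,r'$ labelled $c_1$. Let $Q(x,y)$ be the permanent of $A$ with these two columns replaced by $x$ and $y$. This is a symmetric bilinear form. Since the other columns are positive, Alexandrov's inequality for permanents (see [6]) states that

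$$Q(x,y)^2\ge Q(x,x)\,Q(y,y)$$

for every positive vector $x$ and every real vector $y$.

Let $v_j$ be the indicator vector of the units of $c_j$. A slot labelled $c_j$ has column $a_j=\mathbf 1+\mu_jv_j$. By (3), the risk of the table obtained by giving $r'$ the label $c_j$ is

$$\frac{\lambda_1}{T}\,\frac{Q(v_1,a_j)}{Q(a_1,a_j)}.$$

Put $\rho=Q(v_1,a_1)/Q(a_1,a_1)$ and $\Lambda(y)=Q(v_1,y)-\rho\, Q(a_1,y)$. Then $\Lambda(a_1)=0$, and Alexandrov's inequality gives $\Lambda(v_1)\le0$. Hence

$$\Lambda(\mathbf 1)=-\mu_1\Lambda(v_1)\ge0,\qquad \sum_{j\ge2}\Lambda(v_j)=\Lambda(\mathbf 1)-\Lambda(v_1)\ge0 .$$

So some $j\ge2$ has $\Lambda(v_j)\ge0$, and then $\Lambda(a_j)\ge0$. Relabelling $r'$ as $c_j$ lowers $s_1$ by one without lowering the risk. We repeat this until $s_1=1$. ∎

### Proof of Theorem 3.2

By Theorem 3.1 and (4), it is enough to show that $EJ\ge Kw/\theta$ when $s_1=1$. We may assume $w>0$.

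In a marked bijection for $A'$, the $T-1$ remaining units of $c_1$ are unmarked and have weight 1. Condition on the slots they occupy. What remains is a random marked bijection from the units of $c_2,\dots,c_k$ to slots with counts $s_i'$, where $\sum_{i\ge2}(s_i'-t_i)=0$.

As in (5), the conditional mean of $J$ is $EU'-1$. Here $U'$ has density proportional to $e^{-x}p(x)$, and $p=\prod_{i\ge2}q_i$ is formed with $s_i'$ in place of $s_i$. At $x_0=Kw/\theta$, inequality (10) and the hypothesis give

$$\frac{x_0p'(x_0)}{p(x_0)}\ge\sum_{i\ge2}g_{t_i,\,s_i'-t_i}(w)\ge x_0 .$$

Lemma A.1(a) gives $EU'-1\ge Kw/\theta$. Averaging over the conditioning completes the proof. ∎

### Proof of Theorem 3.3

**Upper bound.** If $W=0$, apply Theorem 3.2 with $w=0$. Otherwise put $y=W/\theta$, and evaluate all functions at $W$. By (9), $b_0\ge y$. Also $y\le\theta M^2<\theta$. Define

$$\sigma=\max_{1\le d\le4T}\frac{y-b_d}{d}.$$

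We claim that

$$g_{t,d}\ge y-\sigma d\qquad\text{for all } t\ge T,\ d\ge-t.\tag{12}$$

Summing (12) over the categories verifies the hypothesis of Theorem 3.2 at $w=W$, so the claim implies the upper bound.

Lemma A.2(a) gives $\sigma\le1/2$. Since $b_{2T}\le W/(2T)\le y/2$, we also have $\sigma\ge y/(4T)>0$.

First take $t=\infty$. For $0\le d\le4T$, (12) follows from $b_0\ge y$ and the definition of $\sigma$. For $d>4T$ its right side is negative. For $d<0$ it follows from Lemma A.2(a) and $\sigma\le1/2$.

Next let $d$ attain the maximum defining $\sigma$. By (9), $H_{\ell,d}\ge y$, which rearranges to

$$g_{T,-\ell}\ge y+\sigma\ell\qquad(1\le\ell\le T).$$

Since $g_{T,-T}\equiv T$, this includes the inequality $T\ge y+\sigma T$.

For general $t$ there are now three cases.

- If $d\ge0$, then (12) follows from Lemma A.2(b), because $y-\sigma d<\theta$.
- If $-T\le d<0$, it follows from Lemma A.2(c).
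- If $d<-T$, then $g_{t,d}\ge|d|=T+(|d|-T)\ge y+\sigma|d|$.

This proves (12).

**Sharpness.** Choose $\ell,d$ with $w_{\ell,d}=W$, and fix $w>W$. By (9), $H_{\ell,d}(w)<w/\theta$. Dominated convergence in the defining series gives $g_{t,d}(w)\to b_d(w)$ as $t\to\infty$. So we can fix a finite $t\ge T$ for which

$$\eta:=\frac\theta w\cdot\frac{d\,g_{T,-\ell}(w)+\ell\,g_{t,d}(w)}{d+\ell}<1.$$

Set $s_1=1$, and let the other categories be:

- $dL$ categories of frequency $T$, each released with frequency $T-\ell$;
- $\ell L$ categories of frequency $t$, each released with frequency $t+d$;
- one category of frequency $T$, released with frequency $2T-1$.

The original and released totals agree, and the block is admissible for large $L$. As $L\to\infty$, we have $K=(d+\ell)L+1\to\infty$ and $\gamma_i\to1$.

Put $p=x^{T-1}\prod_{i\ge2} q_i$ and $x_0=Kw/\theta$. The equality in (10) gives $p'(x_0)/p(x_0)\to\eta$. By Lemma A.1(b), $EU\le Kw/\theta+O(1)$. Equations (4) and (5) now give

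$$\limsup_{L\to\infty}\frac1R\le T+\frac{w}{T-\theta}.$$

Letting $w$ decrease to $W$ finishes the proof. ∎

### Proof of Theorem 3.4

(i) For $\theta\le1$ we have $w_{\ell,0}=0$.

(ii) Let $g=g_{t,d}(w)$. By (8), $0\le wg'\le g-d^-\le g+d$. If $g\le\theta$, then (11) gives $(g+1)(g+d)\ge w$. Since $(g+1)(\theta-g)\le(\theta+1)^2/4$, it follows that

$$g+d\ge\frac{4w(\theta-g)}{(\theta+1)^2}.$$

This also holds when $g>\theta$, because $g+d\ge0$.

Apply this inequality to the two functions in (6), and average with the weights used there. The shifts $-\ell$ and $d$ cancel. At $w=w_{\ell,d}>0$ we obtain

$$\frac w\theta\ge\frac{4w(\theta-w/\theta)}{(\theta+1)^2}.$$

Thus $w_{\ell,d}\ge\theta^2-(\theta+1)^2/4$, which is the stated lower bound.

For the upper bound, first $W\le w_{\ell,0}=\theta^2M^2$. Next, at $w=w_{T,T}$, equation (6) reads $T+b_T=2w/\theta$. Together with $b_T(b_T+T)\le w$, this gives $b_T\le\theta/2$. Hence $w_{T,T}\le\theta(2T+\theta)/4$.

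(iii) We may assume $\theta>1$. On $[0,\theta^2M^2]$ we have $b_0\le\theta M^2$, so the hypothesis gives $\epsilon_Tw\le4(\theta-b_0)$. For $f=b_0-d/2$,

$$\Phi_T(w,f)-wf'=\frac{d^2}4+\frac{\epsilon_Tw\,d}2+\epsilon_Tw(\theta-b_0).$$

This quadratic in $d$ has nonpositive discriminant, so $f$ is a subsolution for $T$. Hence $g_{T,-\ell}\ge b_0+\ell/2$ on this interval.

With Lemma A.2(a), this gives $H_{\ell,d}\ge b_0=w/\theta$ at $w=\theta^2M^2$. By (9), every $w_{\ell,d}$ is at least $\theta^2M^2$. ∎

### Proof of Theorem 3.5

Write $F=F_{\infty,0}$. Let $Y_{K,\theta}$ have density proportional to $e^{-x}F(\theta x/K)^K$ on $(0,\infty)$. We first show that if $K\to\infty$, $\theta\le1$ and $\sqrt K(1-\theta)\to0$, then

$$EY_{K,\theta}\sim E[Y_{K,\theta}\mid Y_{K,\theta}\le K/2]\sim2\sqrt{K/\pi}.\tag{13}$$

This is a form of the known critical scaling of the mean-field XY model [5], and the proof is short. The density of $Y_{K,\theta}/\sqrt K$ is proportional to

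$$f_K(z)=e^{-\sqrt Kz}F(\theta z/\sqrt K)^K.$$

Since $\log F(w)=w-w^2/4+O(w^3)$, we have $f_K(z)\to e^{-z^2/4}$. By (8), $f_K$ is log-concave and at most $f_K(0)=1$. So $f_K(z)\le f_K(1)^z\le e^{-z/5}$ for $z\ge1$ and large $K$. Dominated convergence gives (13).

As $\xi\to0$, we have $1-\theta\sim\xi$ and $k_0\sim1/\xi$.

**Lower bound on the risk.** Fix $k\ge k_0$, take $\mathbf s=\mathbf t$, and let $t_2,\dots,t_k\to\infty$. Then $\gamma_i\to1$ and $F_{t_i,0}(\gamma_iw)\to F(w)$. Eventually $F_{t_i,0}(\gamma_iw)\le F(2w)\le e^{2\sqrt{2w}}$ for all $w\ge0$. By dominated convergence, the mean of $U$ in (5) tends to $EY_{K,\theta}$.

Since $b_0$ is increasing, so is $F(x/K)/F(\theta x/K)$. Hence $EY_{K,\theta}\le EY_{K,1}$, and (4) gives

$$\frac1{R_k^\star}\le1+\frac{EY_{K,1}}{K(1-\theta)}.$$

By (13), $EY_{K,1}/K\sim2/\sqrt{\pi K}$. So the right side tends to 1 as $k\to\infty$ with $\xi$ fixed. As $\xi\to0$, it is at most $(2+o(1))/\sqrt{\pi\xi}$, uniformly in $k\ge k_0$. This part of the argument used only tables with $\mathbf s=\mathbf t$.

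**Upper bound on the risk.** Let $k=k_0$, with $\xi$ small enough that $\theta\ge1/2$. By Theorem 3.1 we may take $s_1=1$, so that $\sum_{i\ge2}d_i=0$. For $w\le1/2$ we have $b_0(w)\le w\le1/2$, and

$$g_{t,d}(w)+d/2\ge b_0(w).$$

For $d=0$ this is Lemma A.2(b). For $d\ne0$ the left side is at least $|d|/2$, by (8).

Summing over the categories and using (10), we get

$$\sum_{i\ge2}\frac{xq_i'(x)}{q_i(x)}\ge Kb_0(\theta x/K)\qquad(0<x\le K/2).$$

The ratio of the density of $U$ to that of $Y_{K,\theta}$ is therefore nondecreasing on $(0,K/2]$. Consequently

$$EU\ge E[U\mid U\le K/2]\ge E[Y_{K,\theta}\mid Y_{K,\theta}\le K/2]\sim2\sqrt{K/\pi}.$$

By (4) and (5), $1/R\ge(2+o(1))/\sqrt{\pi\xi}$, uniformly in $\mathbf s$ and $\mathbf t$. Together with the lower bound on the risk, this proves the theorem. ∎
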